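\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MSPE}{\widehat{\mathrm{MSPE}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\Large\bf The oracle property of penalised autoregressive moving average regression by squaring the normal equations}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent Abstract: Haselimashhadi and Vinciotti studied the adaptive lasso in a regression with lagged responses and autoregressive errors, and showed that it has the oracle property. We give a simpler proof. Squaring the penalised normal equations produces three non-negative terms with a small sum. The first term gives the rate of convergence, the last gives exact sparsity, and the normal limit is then read off the same equations. The lasso limit law of Knight--Fu type follows from the same square. On the probabilistic side, one Gaussian identity replaces the martingale central limit theorem and also proves the high-dimensional prediction bound. That bound has to be read in expectation, and we obtain it with half the constant and without bounded regressors.

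\medskip
\noindent Keywords: time series, adaptive lasso, oracle property, prediction consistency

\section{Introduction}

The lasso \cite{tib} estimates coefficients and selects variables at the same time. Its limit law in fixed dimension was found in \cite{kf}. With a separate penalty for each coefficient it can have the oracle property \cite{fl,zou}: the zero coefficients are estimated by exactly zero with probability tending to one, and the others have the limit law of least squares on the true model. Versions for time series appear in \cite{wlt,nr,ac}. Haselimashhadi and Vinciotti \cite{hv} considered the model
\begin{equation}\label{model}
y_t=x_t'\beta+\sum_{j=1}^p\phi_jy_{t-j}+\epsilon_t,\qquad
\epsilon_t=\sum_{k=1}^q\theta_k\epsilon_{t-k}+e_t,
\end{equation}
which they call REGARMA. We take their oracle theorem \cite[Theorems 2--4]{hv} as the main result, and also prove their other two theorems.

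The proofs of the oracle property known to us mostly follow one of two routes. The first establishes a rate of convergence from the objective function, and then inserts that rate into the first-order conditions to obtain sparsity. The rate comes from a localisation argument on a sphere in \cite{fl,wlt,hv}, and from epi-convergence in \cite{zou}. In the shortest version we know, due to Amann and Schneider \cite[Proposition 3 and Theorem 6]{as}, it comes from comparing the objective at the estimator and at the truth. The second route solves for the active coefficients, substitutes them into the remaining equations, and checks a condition of irrepresentable type \cite{zy,wai,bvdg}. It needs large penalties on the zero coefficients, so a rate valid for all penalties, as in \cite[Theorem 2]{hv}, takes a further argument.

In this paper the rate and the sparsity are a single estimate. We write the normal equations as $G\Delta+v=u$. Here $G$ is the Gram matrix, $\Delta$ is the estimation error, $v$ is the contribution of the penalty on the zero coefficients, and $u$ is small. Squaring gives
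\[
\Delta'G\Delta+2v'\Delta+v'G^{-1}v=u'G^{-1}u,
\]
and the middle term is non-negative. So $\Delta$ is small, which is the rate. Also $v$ is small, which is sparsity, since one wrongly selected variable would make $v$ large. No values of the objective are compared, no candidate solution is built, and no block of variables is eliminated.

The underlying inequality is classical: it is the firm non-expansiveness of proximal maps \cite{minty,moreau}. Proximal maps and penalty subgradients are used to study oracle properties in \cite{qt}, including for singular designs, and the law of the lasso is derived from its first-order conditions in \cite{es}. What we have not seen elsewhere is the use of both squares in that inequality to obtain rate and sparsity at once. Our stopping argument for asymptotic normality is a standard device of martingale limit theory \cite[Chapter 3]{hh}, which for Gaussian errors leaves no remainder to estimate. Our proof of the prediction bound follows Chatterjee \cite{cha}, with an exponential martingale in place of conditioning on the design.

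Section \ref{sec:est} defines the estimator and derives its normal equations. Section \ref{sec:theory} states the results and compares them with those of \cite{hv}. Section \ref{sec:concl} concludes, and the proofs are in the Appendix.

\section{$L_1$ penalised estimation of REGARMA}\label{sec:est}

Put $d=r+p+q$, where $r$ is the number of covariates, and let
\[
h_t=(x_t',y_{t-1},\dots,y_{t-p},\epsilon_{t-1},\dots,\epsilon_{t-q})',\qquad
\Theta=(\beta',\phi',\theta')'.
\]
If $\Theta^\circ$ is the true parameter, (\ref{model}) gives $y_t=h_t'\Theta^\circ+e_t$. Number the observations after the first $p+q$ as $t=1,\dots,n$. The penalised criterion is
\[
Q_n(\Theta)=\sum_{t=1}^n(y_t-h_t'\Theta)^2+n\sum_{j=1}^dw_j|\Theta_j|.
\]
The weights $w_j\ge0$ are the tuning parameters $\lambda^*,\gamma^*,\tau^*$ of \cite{hv}. They depend on $n$. We also allow them to depend on the data, in which case their limits are meant in probability. As in the theorems of \cite{hv}, the lagged errors enter $Q_n$ as given regressors.

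The function $Q_n$ is convex, so its local minimisers are global. A minimiser exists: after the unpenalised coordinates are removed by least squares, the criterion is continuous and tends to infinity. We write $\hat\Theta$ for any measurable choice of minimiser.

\subsection{Matrix form of the normal equations}

Define
\[
G=\frac1n\sum_{t=1}^nh_th_t',\quad Z=\frac1n\sum_{t=1}^nh_te_t,\quad
g=\frac1n\sum_{t=1}^nh_t(y_t-h_t'\hat\Theta),\quad \Delta=\hat\Theta-\Theta^\circ.
\]
The sum of squares has gradient $-2ng$ at $\hat\Theta$, and $Q_n$ cannot decrease in either direction along any coordinate. Hence there are numbers $s_j\in[-1,1]$ such that
\begin{equation}\label{normal}
G\Delta+g=Z,\qquad g_j=\tfrac12w_js_j,\qquad s_j\hat\Theta_j=|\hat\Theta_j|.
\end{equation}
These equations are all that we use about $\hat\Theta$.

\section{Theoretical properties of the estimators}\label{sec:theory}

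Let $S=\{j:\Theta^\circ_j\ne0\}$ and let $N$ be its complement. Subscripts $S$ and $N$ denote sub-vectors and sub-matrices, and $\|\cdot\|$ is the Euclidean norm. Set
\[
a_n=\max_{j\in S}w_j,\qquad b_n=\min_{j\in N}w_j,\qquad \alpha_n=n^{-1/2}+a_n,\qquad U=\E(h_th_t'),
\]
with $a_n=0$ if $S$ is empty and $b_n=\infty$ if $N$ is empty. The matrices $U$ and $U_{SS}$ are called $U_B$ and $U_0$ in \cite{hv}.

\subsection{Assumptions}

The following conditions, taken from \cite[Sections 2 and 3.1]{hv}, are in force throughout.
\begin{enumerate}[label=(\alph*)]
\item The $e_t$, $t\in\mathbb Z$, are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.
\item The vector process $(x_t)$ is stationary and ergodic, has finite second moments, and is independent of $(e_t)$.
\item The polynomials $1-\sum_j\phi^\circ_jz^j$ and $1-\sum_k\theta^\circ_kz^k$ have no zeros in $|z|\le1$, and $(\epsilon_t)$, $(y_t)$ are the stationary solutions of (\ref{model}).
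\end{enumerate}
We do not need distinct roots, or assumption (d) of \cite{hv}. Until Section \ref{sec:high}, the dimension $d$ and the parameter $\Theta^\circ$ are fixed, and the assumptions enter only through the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem}
As $n\to\infty$, $G\to U$ almost surely and $\sqrt n\,Z\overset{d}{\to}W\sim MVN(0,\sigma^2U)$.
\end{lemma}

\subsection{Properties of adaptive REGARMA when $r<n$}

\begin{theorem}[Oracle property]\label{oracle}
Suppose that $U$ is invertible.
\begin{enumerate}[label=(\roman*)]
\item For any weights, $\hat\Theta-\Theta^\circ=O_p(n^{-1/2}+a_n)$.
\item If $b_n/\alpha_n\to\infty$, then $\Pr(\hat\Theta_N=0)\to1$.
\item If $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$, then $\Pr(\hat\Theta_N=0)\to1$ and
\[
\sqrt n\,(\hat\Theta_S-\Theta^\circ_S)\overset{d}{\to}MVN(0,\sigma^2U_{SS}^{-1}).
\]
\end{enumerate}
\end{theorem}

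Parts (i) and (iii) contain Theorems 2 and 4 of \cite{hv}. Their Theorem 3 is an intermediate step, which assumes $\Delta=O_p(n^{-1/2})$ and $\sqrt n\,b_n\to\infty$ and concludes sparsity. We do not need it, but it is immediate from (\ref{normal}): in that case $g=Z-G\Delta=O_p(n^{-1/2})$, whereas $\hat\Theta_N\neq0$ forces $\|g\|\ge b_n/2$.

Invertibility of $U$ is used in the proofs of \cite{hv}, although it is not listed among the assumptions. It cannot be dropped from (i). If $x_{t1}=x_{t2}$, $\beta^\circ=(1,0)'$ and $w_1>w_2=0$, then every minimiser has $\hat\beta_1=0$. The oracle property itself needs only the inverse that appears in its statement.

\begin{theorem}\label{singular}
Parts (ii) and (iii) of Theorem \ref{oracle} hold whenever $U_{SS}$ is invertible.
\end{theorem}

\subsection{Properties of REGARMA when $r<n$}

\begin{theorem}\label{knightfu}
Suppose that $U$ is invertible and that $\sqrt n\,w_j\to\ell_j$ for constants $\ell_j\ge0$. Put
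\[
\psi(\delta)=\sum_{j\in S}\ell_j\sign(\Theta^\circ_j)\,\delta_j+\sum_{j\in N}\ell_j|\delta_j|.
\]
Then $\sqrt n\,(\hat\Theta-\Theta^\circ)\overset{d}{\to}\argmin_\delta\{\delta'U\delta-2\delta'W+\psi(\delta)\}$.
\end{theorem}

With one common weight for each of $\beta$, $\phi$ and $\theta$, this is Theorem 1 of \cite{hv}. Our proof needs no theorem on the convergence of minimisers of random functions.

\subsection{Prediction when $n\ll r$}\label{sec:high}

Now let the dimensions be arbitrary. Let $I_1,I_2,I_3$ index the coordinates of $\beta,\phi,\theta$, with sizes $d_1=r$, $d_2=p$, $d_3=q$. Empty blocks are omitted. For constants $K_k\ge0$, let $\tilde\Theta$ minimise $\sum_t(y_t-h_t'\Theta)^2$ over
\[
C=\Big\{\Theta:\ \sum_{j\in I_k}|\Theta_j|\le K_k\ \text{ for }k=1,2,3\Big\},
\]
and put $\MSPE=n^{-1}\sum_t(h_t'\tilde\Theta-h_t'\Theta^\circ)^2$.

\begin{theorem}\label{prediction}
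Suppose that $\Theta^\circ\in C$. For constants $M_k>0$, put
\[
B=\frac{\sigma}{\sqrt n}\sum_{k=1}^3K_kM_k\sqrt{2\log(2d_k)}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $\E\max_{j\in I_k}G_{jj}\le M_k^2$ for each $k$, then $\E(\MSPE)\le B$.
\item In any case $\E(\MSPE\,\mathbf 1_A)\le B$, where $A$ is the event that $|h_{tj}|\le M_k$ for all $k$, all $j\in I_k$ and $1\le t\le n$.
\end{enumerate}
\end{theorem}

The number $B$ is at most half the bound in \cite[Theorem 5]{hv}. The hypothesis of that theorem is that $A$ holds. If $A$ holds almost surely, (i) applies. But this is impossible once $p+q\ge1$, because $y_t$ and $\epsilon_t$ contain an independent Gaussian term. Part (ii) therefore treats the hypothesis as an event, while (i) replaces it by a condition that the model satisfies. For example, $\max_{j\in I_2}G_{jj}\le n^{-1}\sum_{t=1-p}^{n-1}y_t^2$, so in (i) one may take $M_2^2=(1+p/n)\E y_0^2$, and likewise $M_3^2=(1+q/n)\E\epsilon_0^2$.

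\begin{remark}
The expectation is present in \cite[Theorem 2]{cha} but absent from the statement in \cite{hv}, and it is necessary. Take $r=p=q=1$, $\sigma=1$, $\Theta^\circ=0$ and $(K_1,K_2,K_3)=(1,0,0)$, and let the $x_t$ be independent random signs. With positive probability, $|e_0|\le2$ and $1\le x_te_t\le2$ for $1\le t\le n$. Then $A$ holds with $M_k=2$, while $\tilde\beta=1$ and $\MSPE=1$. So no bound of order $n^{-1/2}$ holds for every sample. We make no claim about the out-of-sample bound in \cite[Remark 2]{hv}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The rate of convergence and the sparsity of adaptive REGARMA are two terms of one square, and the normal limit follows from the equations that were squared. This argument uses nothing about the model beyond Lemma \ref{lem}, so it applies to any linear regression, Gaussian or not, for which those two limits hold. For REGARMA, the limit law of $Z$ and the prediction bound come from the imaginary and real cases of one Gaussian identity.

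\section{Appendix (Proofs)}

\begin{pf}[Theorem \ref{oracle}]
Let $v$ equal $g$ on $N$ and zero on $S$, and put $u=Z-(g-v)$. Since $\Delta_N=\hat\Theta_N$, equations (\ref{normal}) and Lemma \ref{lem} give
\begin{equation}\label{split}
G\Delta+v=u,\qquad
v'\Delta=\frac12\sum_{j\in N}w_j|\hat\Theta_j|\ge0,\qquad
\|u\|\le\|Z\|+\sqrt d\,a_n=O_p(\alpha_n).
\end{equation}
With probability tending to one, the eigenvalues of $G$ lie in a fixed compact subset of $(0,\infty)$. Square the first equation in the norm defined by $G^{-1}$:
\begin{equation}\label{square}
\Delta'G\Delta+2v'\Delta+v'G^{-1}v=u'G^{-1}u.
\end{equation}
All three terms on the left are non-negative, so
\begin{equation}\label{both}
\|\Delta\|+\|v\|=O_p(\alpha_n).
\end{equation}
This proves (i). It also proves (ii), because $\hat\Theta_N\ne0$ forces $\|v\|\ge b_n/2$.

Under the conditions of (iii), part (ii) applies. When $\hat\Theta_N=0$, the rows of (\ref{normal}) indexed by $S$ read
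\[
G_{SS}\,\sqrt n\,\Delta_S=\sqrt n\,Z_S-\sqrt n\,g_S .
\]
Here $G_{SS}\to U_{SS}$, $\sqrt n\,Z_S\overset{d}{\to}W_S$ and $\sqrt n\,\|g_S\|\le\sqrt{nd}\,a_n\to0$. Hence $\sqrt n\,\Delta_S\overset{d}{\to}U_{SS}^{-1}W_S$, which has the stated law.\qed
\end{pf}

\begin{pf}[Lemma \ref{lem}]
Let $\F_t$ be generated by the whole process $x$ and by the $e_m$ with $m\le t$. By (c), the reciprocals of the two polynomials have absolutely summable power series coefficients. Thus $h_t$ is a fixed, absolutely summable linear filter of $x_t,x_{t-1},\dots$ and $e_{t-1},e_{t-2},\dots$. In particular it is square integrable and $\F_{t-1}$-measurable, and $e_t$ is independent of $\F_{t-1}$. The product of an ergodic system and a mixing system is ergodic \cite[Section 2.6]{pet}. So $(x_t,e_t)$, and with it $(h_t)$, is stationary and ergodic, and $G\to U$ by the ergodic theorem.

Suppose that $c_t$ is real and $\F_{t-1}$-measurable for each $t$. Integrating out $e_n,\dots,e_1$ in turn gives
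\begin{equation}\label{gauss}
\E\exp\Big(z\sum_{t=1}^nc_te_t-\frac{z^2\sigma^2}{2}\sum_{t=1}^nc_t^2\Big)=1.
\end{equation}
This is valid for real $z$, since the integrand is positive. It is also valid for $z=i$ if $\sum_tc_t^2$ is at most a constant, since the integrand is then bounded.

Fix $\xi\in\mathbb R^d$ and put $V=\xi'U\xi$. Let $c_t=\xi'h_t/\sqrt n$ as long as $n^{-1}\sum_{m=1}^t(\xi'h_m)^2\le V+1$, and let $c_t=0$ afterwards. Then $\sum_tc_t^2\le V+1$. Almost surely $\xi'G\xi\to V$, so for all large $n$ no term is removed, and
\[
\sum_tc_te_t=\sqrt n\,\xi'Z,\qquad \sum_tc_t^2=\xi'G\xi.
\]
For $z=i$, the integrand in (\ref{gauss}) therefore differs from $\exp(i\sqrt n\,\xi'Z+\sigma^2V/2)$ by a uniformly bounded quantity that tends to zero almost surely. Hence $\E\exp(i\sqrt n\,\xi'Z)\to\exp(-\sigma^2V/2)$, which is the characteristic function of $W$ at $\xi$.\qed
\end{pf}

\begin{pf}[Theorem \ref{singular}]
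Invertibility of the whole of $U$ was used only to obtain (\ref{both}). So it suffices to prove (\ref{both}) when $b_n/\alpha_n\to\infty$, and we may assume that $N$ is not empty. Let $J$ be the coordinate projection onto $N$. If $\xi'(U+J)\xi=0$, then $\xi_N=0$ and hence $\xi_S=0$. So the least eigenvalue $\kappa_n$ of $G+J$ has a positive limit.

Put $\rho=\min(\|\Delta\|,b_n/2)$. By (\ref{split}), $v'\Delta\ge\rho\|\Delta_N\|$. For $\Delta\ne0$ it follows that
\[
\|u\|\,\|\Delta\|\ \ge\ \Delta'G\Delta+v'\Delta\ \ge\ \frac{\rho}{\|\Delta\|}\,\Delta'(G+J)\Delta\ \ge\ \kappa_n\,\rho\,\|\Delta\|.
\]
Thus $\rho=O_p(\alpha_n)$. Since $b_n/\alpha_n\to\infty$, we have $\rho=\|\Delta\|$ with probability tending to one. So $\Delta$ and $v=u-G\Delta$ are both $O_p(\alpha_n)$.\qed
\end{pf}

\begin{pf}[Theorem \ref{knightfu}]
For $\eta\in\mathbb R^d$, let $F(\eta)$ be the unique minimiser of $\delta'U\delta-2\delta'\eta+\psi(\delta)$. Thus $\delta=F(\eta)$ exactly when $U\delta+\zeta/2=\eta$ for a subgradient $\zeta$ of the convex function $\psi$ at $\delta$. Subtract two such equations and square, as in (\ref{square}) with $U$ in place of $G$. The cross term $(\zeta-\bar\zeta)'(\delta-\bar\delta)$ is non-negative by convexity, so $F$ is Lipschitz.

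By Theorem \ref{oracle}(i), $\delta_n=\sqrt n\,\Delta$ is $O_p(1)$. So, with probability tending to one, $s_j=\sign(\Theta^\circ_j)$ for all $j\in S$. For $j\in N$ we always have $|s_j|\le1$ and $s_j\delta_{nj}=|\delta_{nj}|$. On that event $\zeta_n=(\ell_js_j)_{j\le d}$ is a subgradient of $\psi$ at $\delta_n$, and hence $\delta_n=F(U\delta_n+\zeta_n/2)$. By (\ref{normal}),
\[
U\delta_n+\zeta_n/2=G\delta_n+\sqrt n\,g+o_p(1)=\sqrt n\,Z+o_p(1)\overset{d}{\to}W.
\]
Since $F$ is continuous, $\delta_n\overset{d}{\to}F(W)$.\qed
\end{pf}

\begin{pf}[Theorem \ref{prediction}]
Put $D=\tilde\Theta-\Theta^\circ$. The derivative of the sum of squares at $\tilde\Theta$ in the feasible direction $-D$ is $2nD'(Z-GD)$, and it must be non-negative. Hence
\[
\MSPE=D'GD\le D'Z\le R(Z),\qquad R(Z)=\sum_kK_k\max_{j\in I_k}|Z_j|-Z'\Theta^\circ .
\]
For $z>0$, bounding a sum below by one of its terms gives
\[
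nz\max_{j\in I_k}|Z_j|-\frac{nz^2\sigma^2}{2}\max_{j\in I_k}G_{jj}
\ \le\ \log\sum_{j\in I_k}\sum_{\pm}\exp\Big(\pm nzZ_j-\frac{nz^2\sigma^2}{2}G_{jj}\Big).
\]
Each of the $2d_k$ exponentials has mean one, by (\ref{gauss}) with $c_t=\pm h_{tj}$. Under the condition of (i), Jensen's inequality and the best choice of $z$ give
\[
\E\max_{j\in I_k}|Z_j|\le\min_{z>0}\Big\{\frac{\log(2d_k)}{nz}+\frac{z\sigma^2M_k^2}{2}\Big\}
=\sigma M_k\sqrt{\frac{2\log(2d_k)}{n}} .
\]
Since $\E Z=0$, we get $\E R(Z)\le B$, which proves (i).

For (ii), form $\bar Z$ like $Z$, with $h_{tj}$ replaced by $h_{tj}\mathbf 1\{|h_{tj}|\le M_k\}$ for $j\in I_k$. These entries are $\F_{t-1}$-measurable and bounded by $M_k$, so the same computation gives $\E R(\bar Z)\le B$. Now $\bar Z=Z$ on $A$, and $R\ge0$ everywhere because $\Theta^\circ\in C$. Hence $\MSPE\,\mathbf 1_A\le R(\bar Z)$, and (ii) follows.\qed
\end{pf}

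\end{document}
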